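# The minimax regret of risk-aware linear bandits without elicitability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a risk-aware linear bandit, a risk measure of the reward is linear in the action and the reward distribution is otherwise arbitrary. Known regret bounds in this model require an elicitable risk measure, which excludes the conditional value-at-risk (CVaR) and the mean-variance criterion. We determine the minimax regret without this requirement. For a class containing all continuous law-invariant coherent risk measures, we give a formula valid for every horizon $T$ and every number $S$ of distinct contexts. It is exact up to logarithms and a factor $d^2$, where $d$ is the dimension. The upper bound comes from an optimistic algorithm that commits to each action for a random, heavy-tailed number of visits and does not know $S$. For CVaR at level $\alpha\le1/2$ we also close the gap in $d$: the minimax regret is $\min\{T,\sqrt{d(d+S)T/\alpha}\}$ up to logarithms. In particular, with two actions per context, a linear model of CVaR is essentially no better than no model. Between elicitable measures and CVaR we find infinitely many distinct rates.

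## 1 INTRODUCTION

In a contextual bandit, an agent is repeatedly shown a set of actions, picks one and observes a random reward. When bad outcomes matter more than good ones, actions are compared through a risk measure $\rho$. Saux and Maillard (2023) proposed to put the linear model directly on this criterion, so that the reward of action $x\in\mathbb R^d$ has risk value $\langle\theta^*,x\rangle$. They proved a regret bound of order $d\sqrt T$ when $\rho$ is *elicited* by a loss of bounded curvature, that is, when it minimizes the expectation of such a loss. They left CVaR and mean-variance open. Neither is elicitable, because mixing two laws with the same value can change that value (Weber, 2006; Gneiting, 2011).

To our knowledge, other work on contextual risk either keeps elicitability or models more of the distribution. Farsang et al. (2022) treat expectiles by reduction to regression, and Wen et al. (2026) obtain minimax rates for sparse linear quantiles. Kock et al. (2024) allow general functionals but need the whole reward law to vary smoothly with the context. Dey et al. (2026) model the mean and take the noise law to be known, or to lie in a class of bounded complexity. The robust frameworks of Appel and Kosoy (2025) and Chen and Rakhlin (2025) let the law change in every round, so the agent effectively faces mixtures.

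When contexts recur, the agent can draw several rewards from the same law, and mixing is no longer a complete obstacle. This suggests a quantitative question. With $S$ contexts and two actions in each, ignoring the model costs about $\sqrt{ST}$, whereas a linear model of an elicitable measure costs about $\sqrt T$. How much of this gain survives for a given $\rho$?

**Contributions** We define a quantity $W_\rho(S,T)$ from the level sets of $\rho$ and show that it equals the minimax regret up to a factor $d^2$ and logarithms (Theorem 1). Every risk measure in our class that can be estimated at the root-$n$ rate has regret $\widetilde O(\sqrt{d(d+S)T})$ (Theorem 2). For CVaR this is optimal simultaneously in $d$, $S$, $T$ and $\alpha$ (Theorem 3). We then compute $W_\rho$ for the families of Table 1 (Theorem 4).

Table 1: Minimax Regret in Fixed Dimension $d\ge3$, Up to Logarithms, for $S\le T$.

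| Risk measure | Regret |
|---|---|
| Mean, expectiles, entropic risk | $\sqrt T$ |
| Mean-variance | $\sqrt T+S$ |
| Worst of $m\ge2$ expected utilities | $S^{(m-1)/(2m)}\sqrt T+S$ |
| Power spectral measure of order $s\in(1,2)$ | $\sqrt T+S^{s/2}T^{1-s/2}$ |
| CVaR | $\sqrt{ST}$ |

**Notations** $\mathcal P$ is the set of laws on $[0,1]$ with the weak topology, and $F_\nu$ is the distribution function of $\nu$. We write $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ and $H^2=1-\mathrm{Aff}$. The affinity is multiplicative over products. Total variation satisfies $H^2\le\mathrm{TV}\le\sqrt2H$ and $1-\mathrm{TV}\ge\mathrm{Aff}^2/2$. Positive constants $c,C$ may change from line to line and are universal unless stated otherwise. Throughout, $d\ge3$, $T\ge2$ and $1\le S\le T$.

## 2 CONTEXTUAL BANDITS WITH GENERAL RISK MEASURES

### 2.1 Risk Measures

Larger values of $\rho$ are preferred.

**Assumption 1 (Regular Risk Measure).** The map $\rho:\mathcal P\to[0,1]$ is continuous, $\rho(\delta_1)=1$, and there is $a\in(0,1]$ such that
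$$\rho\big((1-\gamma)\nu+\gamma\delta_0\big)\le(1-a\gamma)\rho(\nu)\qquad\text{for all }\nu\in\mathcal P,\ \gamma\in[0,1].$$

The inequality says that a chance of the worst outcome is never ignored. It forces $\rho(\delta_0)=0$, so $\rho$ takes every value in $[0,1]$. It holds with $a=1$ for functionals that are convex in $\nu$ and vanish at $\delta_0$, and for infima of such functionals. By the representation of Kusuoka (2001), it therefore holds for every law-invariant coherent risk measure.

**Example 1 (Convex Loss).** Here $\rho$ satisfies Assumption 1 and $\rho(\nu)$ minimizes $v\mapsto\mathbb E_\nu\mathcal L(Y,v)$. On $[0,1]^2$, the loss is uniformly strongly convex in $v$ and has a bounded derivative in $v$. The mean, expectiles and entropic risk are of this kind.

**Example 2 (Mean-Variance).** $\rho(\nu)=\mathbb E_\nu Y-\lambda\operatorname{Var}_\nu Y$, with $\lambda\in(0,1]$.

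**Example 3 (Worst of $m$ Utilities).** $\rho(\nu)=\min_{j\le m}\mathbb E_\nu u_j(Y)$, where $m\ge2$ and the $u_j:[0,1]\to[0,1]$ are continuous with $u_j(0)=0$ and $u_j(1)=1$. We require a finitely supported law $\bar\nu$ under which all $u_j$ have the same mean $\bar v\in(1/8,7/8)$, and on whose support $1,u_1,\dots,u_m$ are linearly independent. One may take $u_j(y)=y+\sin(2\pi jy)/(2\pi j)$ and $\bar\nu$ uniform on a fine symmetric grid.

**Example 4 (CVaR and Power Spectral Measures).** For $\alpha\in(0,1/2]$ and $s\in[1,2)$, let
$$\rho_s(\nu)=\int_0^1\big(1-F_\nu(y)/\alpha\big)_+^s\,dy.$$
This coherent measure averages the $u$-quantiles, $u<\alpha$, with weights proportional to $(\alpha-u)^{s-1}$. The case $s=1$ is $\mathrm{CVaR}_\alpha$.

### 2.2 Linear Model and Regret

Let $I=[1/8,7/8]$. An instance consists of finite action sets $\mathcal X_1,\dots,\mathcal X_T$, a map $\Phi$ from actions to $\mathcal P$ and a parameter $\theta^*$, such that
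$$\|x\|_2\le2,\qquad\|\theta^*\|_2\le2,\qquad\rho(\Phi(x))=\langle\theta^*,x\rangle\in I$$
for all actions $x$. For coherent measures, the restriction to $I$ amounts to rescaling the rewards and adding an intercept.

The sequence $(\mathcal X_t)$ is fixed in advance and revealed online. Its distinct elements are called *contexts*. There are at most $S$ of them, in any order. At time $t$ the agent plays $X_t\in\mathcal X_t$ and observes an independent draw from $\Phi(X_t)$. The minimax regret is
$$\mathfrak R_\rho(d,S,T)=\inf_{\text{agents}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle\theta^*,x-X_t\rangle.$$

### 2.3 A Modulus for Grouped Observations

For a prior $\pi$ on $\mathcal P$, let $P_n^\pi=\int\nu^{\otimes n}\pi(d\nu)$. Let $\mathcal M_n(v)$ be the set of all $P_n^\pi$ with $\pi$ supported on $\{\rho=v\}$. This set is convex, and it is weakly compact because $\rho$ is continuous. Define
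$$D_n(v,v')=\min\{H^2(P,Q):P\in\mathcal M_n(v),\ Q\in\mathcal M_n(v')\},$$
$$w(n,k)=\sup\Big\{|v-v'|:\ v,v'\in I,\ D_n(v,v')\le\tfrac1{2k}\Big\},$$
$$W_\rho(S,T)=\max\{nk\,w(n,k):\ n,k\ge1,\ k\le S,\ nk\le T\}.$$

Thus $w(n,k)$ is the largest difference in risk that can stay hidden in $k$ groups of $n$ rewards, when the groups share their risk value but not their law. This is an incidental parameter problem in the sense of Neyman and Scott (1948), and $w$ is a Hellinger modulus in the sense of Donoho and Liu (1991). Mixtures of product laws over a level set also underlie multi-observation elicitation (Casalaina-Martin et al., 2017).

The next lemma is a form of the classical tests between convex sets of Le Cam (1973) and Birgé (1983).

**Lemma 1 (Tests Between Level Sets).** For all $n$ and $v,v'\in I$ there are continuous functions $\phi_{n,v,v'}:[0,1]^n\to(0,\infty)$ with $\phi_{n,v',v}=1/\phi_{n,v,v'}$ and
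$$\int\phi_{n,v,v'}\,d\nu^{\otimes n}\le e^{-D_n(v,v')}\quad\text{whenever }\rho(\nu)=v.$$

**Optimism with Random Commitments** The agent does not know which group size is informative, nor whether a context will return. Our algorithm therefore draws the group size at random, giving each dyadic size the same expected number of rounds. Random levels of this kind are used for a different purpose in unbiased simulation (Rhee and Glynn, 2015).

Let $\eta=a/(32T)$. Let $\Theta$ be an $\eta/2$-net of the ball of radius 2 with $|\Theta|\le(9/\eta)^d$, and put $\Lambda=\log(3T^3|\Theta|)$. Let $v_\theta(x)$ be the projection of $\langle\theta,x\rangle-\eta$ onto $I$.

**Algorithm 1 (OFU-RC).** Initially all $\theta\in\Theta$ are active and $M(\theta,\theta')=1$ for all pairs. For $t=1,\dots,T$:

1. Observe $\mathcal X_t$. Deactivate each $\theta$ with $\operatorname{dist}(\langle\theta,x\rangle,I)>\eta$ for some $x\in\mathcal X_t$.
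2. If this context has no open episode, open one. Choose an active $\theta$ and $x\in\mathcal X_t$ maximizing $\langle\theta,x\rangle$, or any $x$ if no $\theta$ is active. Then draw an independent length $\tau$ with $\mathbb P(\tau=2^j)=2^{-j-1}$, $j\ge0$.
3. Play the action $x$ of this context's open episode.
4. If that episode now has $\tau$ rewards $\mathbf Y$, close it. Multiply each $M(\theta,\theta')$ by $\phi_{\tau,v_\theta(x),v_{\theta'}(x)}(\mathbf Y)$. Deactivate each $\theta$ with $\max_{\theta'\in\Theta}M(\theta,\theta')\ge e^\Lambda$.

## 3 ANALYSIS OF OFU-RC

### 3.1 Counting Large Errors

Number the episodes in the order in which they open, and write $(\theta_i,x_i,\tau_i)$ for the choices made in step 2. Let $\theta^\circ$ be a point of $\Theta$ nearest to $\theta^*$.

**Proposition 2 (Few Large Errors).** Under Assumption 1, the following holds with probability at least $1-1/T$. The parameter $\theta^\circ$ is always active, and for every episode $i$ and all powers of two $n,k\le T$,
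$$\#\big\{l<i:\ |v_{\theta_i}(x_l)-v_{\theta^\circ}(x_l)|>w(n,k)\big\}\le4n\big(5k\Lambda+S\,\mathbf 1_{n>1}\big).$$

About one in $2n$ of the counted episodes has length $n$. Only $O(k\Lambda)$ of those can be closed, or $\theta_i$ would have been rejected, and at most $S$ can be open. This is why $S$ is added to the complexity $\Lambda$ of the model instead of multiplying it. Lemma 1 and Proposition 2 are proved in Appendix A.

### 3.2 Regret Analysis

**Theorem 1 (Minimax Regret of a General Risk Measure).** Under Assumption 1,
$$\frac{W_\rho(S,T)}{64}\ \le\ \mathfrak R_\rho(d,S,T)\ \le\ Cd^2\big(1+W_\rho(S,T)\big)\log^5(T/a).$$
Algorithm 1 attains the upper bound for all $S$ at once. The lower bound holds with two actions per context.

A second use of Proposition 2 gives a sharper dependence on $d$.

**Theorem 2 (Estimable Risk Measures).** Let Assumption 1 hold. Suppose that, for some $\sigma\ge1$ and all $n$, there is an estimator of $\rho(\nu)$ from $n$ samples with mean squared error at most $\sigma^2/n$ for all $\nu$. Then Algorithm 1 has expected regret at most
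$$C\sigma\sqrt{d(d+S)T}\,\log^3(T/a).$$

In particular, the rate $d\sqrt T$ requires no elicitability when $S\le d$. Both theorems are proved in Appendix B.

## 4 THE MINIMAX REGRET OF CVaR

We show that $n$ rewards can be made almost independent of CVaR, over a range of values nearly as wide as the estimation error. Pooling polynomially many groups then does not help.

**Lemma 3 (Hiding the Risk Value).** Let $\rho_s$ be as in Example 4, let $n,q\ge1$ be integers, and put
$$b=c\,q^{-6}\min\{1,(\alpha n)^{-s/2}\}$$
for a small universal $c\le1/24$. For every $v$ with $|v-1/6|\le b$ there is a finitely supported prior $\pi_v$ on $\{\rho_s=v\}$, such that any two of these priors satisfy
$$\mathrm{TV}\big(P_n^{\pi_v},P_n^{\pi_{v'}}\big)\le3n2^{-q}.$$

The proof (Appendix C) uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011). The additional difficulty is that the linear model requires each prior to lie exactly on a level set. We handle it with a curve of laws along which $\rho_s$ is exactly periodic.

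**Theorem 3 (Minimax Regret of CVaR).** Let $\alpha\in(0,1/2]$ and $R=\min\{T,\sqrt{d(d+S)T/\alpha}\}$. Then
$$\frac{cR}{\log^7T}\ \le\ \mathfrak R_{\mathrm{CVaR}_\alpha}(d,S,T)\ \le\ CR\log^3T.$$
With $d=3$ and two actions per context, the minimax regret is still at least $c\min\{T,\sqrt{ST/\alpha}\}/\log^6T$.

The proof is in Appendix D. To obtain the factor $\sqrt d$, we combine Lemma 3 with the nearly orthogonal vectors used for misspecified models by Du et al. (2020) and Lattimore et al. (2020). Our instances, however, are exactly linear.

**Remark.** With two actions, running a separate CVaR bandit algorithm in each context (Wang et al., 2023) has regret $\widetilde O(\sqrt{ST/\alpha})$. So a three-parameter linear model of CVaR saves only logarithmic factors over treating the $2S$ actions as unrelated.

## 5 A HIERARCHY OF RISK MEASURES

**Theorem 4 (Values of the Modulus).** Up to constants depending only on $\rho$:

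1. In Example 1, $W_\rho\asymp\sqrt T$.
2. In Example 2, $W_\rho\asymp\sqrt T+S$.
3. In Example 3, $W_\rho\asymp S^{(m-1)/(2m)}\sqrt T+S$.
4. In Example 4, $\sqrt T+S^{s/2}T^{1-s/2}/\log^6T\lesssim W_\rho\lesssim\sqrt T+S^{s/2}T^{1-s/2}$.

The proof is in Appendix E. With Theorem 1 it gives Table 1, whose first row recovers the rate in $T$ of Saux and Maillard (2023).

The other rows show that non-elicitable measures differ greatly from one another. Mean-variance keeps the rate $\sqrt T$ up to $S=\sqrt T$ contexts. The measure $\rho_s$ keeps it up to $S=T^{1-1/s}$, so here smoothness sets the exponent. In Example 3 the exponent is algebraic. Near $\bar\nu$ a level set looks like the boundary of an orthant in $\mathbb R^m$, and $m$ is the least degree of a nonzero polynomial vanishing on that boundary.

## 6 CONCLUSION

The value of a linear model for a risk measure is determined by how well its level sets can be separated from grouped observations. Measures elicited by a strongly convex loss get the full benefit of the model, CVaR gets essentially none in fixed dimension, and infinitely many rates lie in between.

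Several questions remain open. Theorem 1 leaves a factor $d^2$, which we have removed for CVaR but not in general. Algorithm 1 enumerates a net and is not computationally efficient. Our model also excludes unbounded rewards, contexts chosen in reaction to past rewards, and discontinuous functionals such as quantiles.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.

Cai, T. T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*

Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

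Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.

Dey, D., Bhore, S. and Ghosh, A. (2026). Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*

Du, S., Kakade, S., Wang, R. and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Farsang, M., Mineiro, P. and Zhang, W. (2022). Conditionally risk-averse contextual bandits. arXiv:2210.13573.

Gneiting, T. (2011). Making and evaluating point forecasts. *JASA*.

Kock, A., Preinerstorfer, D. and Veliyev, B. (2024). Functional sequential treatment allocation with covariates. *Econometric Theory*.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Adv. Math. Econ.*

Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

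Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.

Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.

Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica*.

Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Saux, P. and Maillard, O.-A. (2023). Risk-aware linear bandits with convex loss. *AISTATS*. arXiv:2209.07154.

Schoenberg, I. J. (1946). Contributions to the problem of approximation of equidistant data by analytic functions. *Quart. Appl. Math.*

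Wang, K., Kallus, N. and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Math. Finance*.

Wen, S., Li, Y. and Zheng, Z. (2026). GRAB: risk-aware online decision making with high-dimensional covariates. arXiv:2612.19912.

## A PROOFS OF LEMMA 1 AND PROPOSITION 2

**Proof of Lemma 1.** Write $D=D_n(v,v')$. If $D=0$, take $\phi=1$. Otherwise consider
$$K(\phi;P,Q)=\int\phi\,dP+\int\phi^{-1}dQ$$
for continuous $\phi>0$. Its infimum over $\phi$ is $2\mathrm{Aff}(P,Q)$. One inequality is that of the arithmetic and geometric means. For the other, truncate $\sqrt{dQ/dP}$ away from $0$ and $\infty$, and approximate it in $L^1(P+Q)$ by continuous functions with the same bounds.

The function $K$ is convex and continuous in $\phi$. It is affine and continuous in $(P,Q)$ on the compact convex set $\mathcal M_n(v)\times\mathcal M_n(v')$. By Sion's minimax theorem,
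$$\inf_\phi\Big(\max_P\int\phi\,dP+\max_Q\int\phi^{-1}dQ\Big)=2(1-D)<2e^{-D}.$$
Choose $\phi$ for which the sum is below $2e^{-D}$. Rescale it so that both terms equal their geometric mean, which is at most $e^{-D}$. Use $\phi$ for $(v,v')$ and $1/\phi$ for $(v',v)$. ∎

**Proof of Proposition 2.**

*Rounding.* Fix an action $x$ and let $\nu=\Phi(x)$. We have $\rho(\nu)-2\eta\le v_{\theta^\circ}(x)\le\rho(\nu)$. Mixing $\nu$ with $\delta_0$ at weight $1/(2T)$ lowers $\rho$ by at least $a/(16T)=2\eta$. By continuity, some $\nu'=(1-\gamma)\nu+\gamma\delta_0$ with $\gamma\le1/(2T)$ has $\rho(\nu')=v_{\theta^\circ}(x)$. Since $(1-\gamma)\nu\le\nu'$, Lemma 1 gives, for all $v'\in I$,
$$\int\phi_{n,v_{\theta^\circ}(x),v'}\,d\nu^{\otimes n}\le\Big(1-\frac1{2T}\Big)^{-n}e^{-D_n(v_{\theta^\circ}(x),v')}.\tag{1}$$

*Closed episodes.* Condition on all the lengths $\tau_i$. Since the contexts are fixed in advance, this determines the rounds of every episode. Order the episodes by closing time. The action of an episode depends only on rewards of episodes that closed before it. Given those rewards, its own rewards are i.i.d. from the law of its action.

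For $\theta\in\Theta$, let
$$G(\theta)=\sum_{l\text{ closed}}D_{\tau_l}\big(v_{\theta^\circ}(x_l),v_\theta(x_l)\big),$$
and let $L\le T$ be the total length of the closed episodes. By (1), $M(\theta^\circ,\theta)e^{G(\theta)}(1-\frac1{2T})^L$ is a nonnegative supermartingale started at 1. Its last factor is at least $1/2$. By Ville's inequality, outside an event of probability $2|\Theta|e^{-\Lambda}$,
$$M(\theta^\circ,\theta)<e^{\Lambda-G(\theta)}\quad\text{for all }\theta\text{ and at all times}.$$
Then step 4 never deactivates $\theta^\circ$, and step 1 cannot do so either. An active $\theta$ has $1/M(\theta^\circ,\theta)=M(\theta,\theta^\circ)<e^\Lambda$, and hence
$$G(\theta)<2\Lambda.\tag{2}$$

*All episodes.* We now drop the conditioning. Fix $\theta,n,k$, and let $b_l$ be the indicator of $|v_\theta(x_l)-v_{\theta^\circ}(x_l)|>w(n,k)$. It is determined before $\tau_l$ is drawn, and $\mathbb P(\tau_l=n)=1/(2n)$. The conditional mean of $e^{-b_l\mathbf 1\{\tau_l=n\}}$ is thus at most $e^{-b_l/(4n)}$. By Ville's inequality, outside an event of probability $e^{-\Lambda}$,
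$$\frac1{4n}\sum_{l<i}b_l\le\Lambda+\sum_{l<i}b_l\mathbf 1\{\tau_l=n\}\quad\text{for all }i.\tag{3}$$
There are at most $T^2|\Theta|$ triples $(\theta,n,k)$. The total failure probability is at most $(2+T^2)|\Theta|e^{-\Lambda}\le1/T$.

Apply (3) to $\theta=\theta_i$ at the moment episode $i$ opens. Each closed episode counted on the right contributes more than $1/(2k)$ to $G(\theta_i)$, so by (2) there are at most $4k\Lambda$ of them. At most $S$ earlier episodes are still open, and none of length one is. The claim follows. ∎

## B PROOFS OF THEOREMS 1 AND 2

**From Rounds to Episodes** Let $\Delta_i\in[0,1]$ be the regret of $x_i$ in its context. The length $\tau_i$ is drawn independently after $x_i$ is chosen, and $\mathbb E\min(\tau_i,T)\le C\log T$. So the expected regret is at most
$$C\log T\cdot\mathbb E\sum_i\Delta_i.\tag{4}$$

The failure event of Proposition 2 adds at most 1 to $\mathbb E\sum_i\Delta_i$, and we work on its complement. Put $u_i=\theta_i-\theta^\circ$ and $e_{il}=|v_{\theta_i}(x_l)-v_{\theta^\circ}(x_l)|\le1$. Optimism and step 1 give, respectively,
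$$\Delta_i\le\min\{1,|\langle u_i,x_i\rangle|\}+2\eta,\qquad|\langle u_i,x_l\rangle|\le e_{il}+2\eta\quad(l<i).\tag{5}$$
Also $\|u_i\|_2\le4$, $2\eta T\le1$ and $1\le\Lambda\le Cd\log(T/a)$.

**Upper Bound in Theorem 1** Write $W=W_\rho(S,T)$ and let $S'$ be the largest power of two not exceeding $S$. For a power of two $t\le T$, take $k=\min(t,S')$ and $n=t/k$. Then $w(n,k)\le W/t$, and $S\le2k$ whenever $n>1$. Proposition 2 gives
$$\#\{l<i:e_{il}>W/t\}\le28t\Lambda.$$
Summing over dyadic ranges of $e_{il}$ and using (5),
$$\sum_{l<i}|\langle u_i,x_l\rangle|\le\beta:=C\Lambda(1+W)\log T.$$

We finish with the pigeonhole argument of Russo and Van Roy (2013), in the $\ell^1$ form of Liu et al. (2022). Fix $\varepsilon\in[1/T,1]$ and take $\lceil\beta/\varepsilon\rceil$ empty bins. Go through the indices $i$ with $|\langle u_i,x_i\rangle|\ge\varepsilon$ in order. Put each in a bin whose current members satisfy $\sum_l|\langle u_i,x_l\rangle|\le\varepsilon$. Such a bin exists by the last display.

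Let $V=\varepsilon^2I_d+\sum_lx_lx_l^\top$, with the sum over those members. Then $\|u_i\|_V^2\le17\varepsilon^2$, so $\|x_i\|_{V^{-1}}^2\ge1/17$. Each insertion therefore multiplies the determinant of its bin by at least $18/17$. That determinant grows in total by at most $(1+4T/\varepsilon^2)^d$, so each bin holds at most $Cd\log T$ indices.

Hence at most $Cd(\beta/\varepsilon)\log T$ indices have $|\langle u_i,x_i\rangle|\ge\varepsilon$. Summing over dyadic $\varepsilon$ gives $\sum_i\Delta_i\le Cd\beta\log^2T$, and (4) concludes.

**Lower Bound in Theorem 1** Fix $k\le S$, $nk\le T$ and $v>v'$ in $I$ with $D_n(v,v')\le1/(2k)$. Let $\pi,\pi'$ be priors attaining this distance. Context $j\le k$ consists of $(1,0,j/k)$ and $(0,1,j/k)$, padded with zeros. Each context is shown $n$ times during the first $nk$ rounds. Later rounds repeat any context and add nonnegative regret.

With equal probabilities, let $\theta^*=(v,v',0)$ or $\theta^*=(v',v,0)$. Draw the laws of the actions independently, from $\pi$ for those of value $v$ and from $\pi'$ for the others.

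Even if the agent is given $n$ rewards from every action, the two hypotheses have affinity at least $(1-\frac1{2k})^{2k}\ge1/4$. Thus $1-\mathrm{TV}\ge1/32$, and each of the first $nk$ decisions is wrong with probability at least $1/64$. The average regret is at least $nk(v-v')/64$. Taking the supremum proves the bound. ∎

The next lemma is used for Theorem 2 and in Appendix E.

**Lemma 4 (Estimators Bound the Modulus).** Suppose an estimator is given $n$ samples from each of $k$ laws with a common risk value in $I$, and always estimates this value with mean squared error at most $e^2$. Then $w(n,k)\le8e$.

**Proof.** Let $P\in\mathcal M_n(v)$ and $Q\in\mathcal M_n(v')$ satisfy $H^2(P,Q)\le1/(2k)$. Then $\mathrm{Aff}(P^{\otimes k},Q^{\otimes k})\ge1/2$, so the two error probabilities of any test sum to at least $1/8$. Thresholding the estimator at $(v+v')/2$ gives a sum of at most $8e^2/(v-v')^2$. ∎

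**Proof of Theorem 2.** Lemma 4 gives $w(n,1)\le8\sigma/\sqrt n$. By Proposition 2, for every power of two $n\le T$,
$$\#\{l<i:e_{il}>8\sigma/\sqrt n\}\le4n(5\Lambda+S).$$
Let $V_i=I_d+\sum_{l<i}x_lx_l^\top$. Summing $e_{il}^2$ over dyadic ranges and using (5),
$$\|u_i\|_{V_i}^2\le\beta':=C\sigma^2(\Lambda+S)\log T.$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that
$$\sum_i\min\{1,\|x_i\|^2_{V_i^{-1}}\}\le2d\log(1+4T/d).$$
By (5) and the Cauchy–Schwarz inequality, $\sum_i\Delta_i\le1+C\sqrt{\beta'dT\log T}$. Now apply (4). ∎

## C PROOF OF LEMMA 3

We first record the standard moment-matching estimate.

**Lemma 5 (Moment Matching).** Let $\pi,\pi'$ be finitely supported priors on laws of the form $(1+g)\nu_*$, with $\int g^2d\nu_*\le\chi\le1/(4n)$. Suppose that $g(y_1)\cdots g(y_j)$ has the same mean under both priors, for all $j<m$ and all $y_1,\dots,y_j$. Then the densities $p,p'$ of $P_n^\pi,P_n^{\pi'}$ with respect to $\nu_*^{\otimes n}$ satisfy
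$$\int(p-p')^2d\nu_*^{\otimes n}\le6(n\chi)^m.$$
Consequently $\mathrm{TV}\le2^{1-m}$. If $\pi$ gives weight $\kappa>0$ to $\nu_*$, then also $H^2\le3(n\chi)^m/\kappa$.

**Proof.** Expand $\prod_{i\le n}(1+g(y_i))$. Terms with fewer than $m$ factors cancel in $p-p'$. For fixed $g$, the remaining terms are orthogonal because $g$ is centered. Their sum has squared norm at most $\sum_{j\ge m}\binom nj\chi^j\le\frac43(n\chi)^m$. The triangle inequality gives the first claim, and Cauchy–Schwarz gives the second. For the third, use $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$ and $p\ge\kappa$. ∎

**A Curve with Periodic Risk** Put $N=3q^2+1$ and $h=\frac1{100}\min\{1,(\alpha n)^{-1/2}\}$. Let $\xi$ have density $(2-s)\xi^{1-s}$ on $(0,1)$, and let $b_s=\mathbb E(1-\xi)^s$. Since $\mathbb E\xi\le1/2$, Jensen's inequality gives $b_s\in[1/4,1]$. A change of variables shows that
$$\mathbb E(x-N\xi)_+^s=b_sN^{s-2}x_+^2\qquad(x\le N).\tag{6}$$

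Write $\{z\}$ for the fractional part of $z$, and define
$$A(z)=\frac{z(z+1)(2z+1)}6,\qquad\varpi(u)=\frac{u(1-u)(2u-1)}6.$$
Then
$$\sum_{j=0}^{N-1}(z-j)_+^2=A(z)+\varpi(\{z\})\qquad(0\le z\le N).\tag{7}$$
Indeed, both sides equal $z^2$ on $[0,1)$, and $A(z)-A(z-1)=z^2$.

Let $\zeta=J+N\xi$, where $J$ is uniform on $\{0,\dots,N-1\}$ and independent of $\xi$. Its quantile function $Q$ is continuous, with $Q(0)=0$ and $Q(1)\le2N$. Set
$$\varepsilon=b_sh^sN^{-3},\qquad\psi(z)=\big(\tfrac12-\varepsilon A(z)\big)^{1/s}.$$
Note that $0\le\varepsilon A(z)\le h$ on $[0,N]$. For $z\in[0,N]$, let $\nu_z$ have distribution function
$$F_z(y)=\begin{cases}\alpha\big(1-\psi(z)\big),&0\le y<1/3,\\[2pt]\alpha\big(1+\tfrac hN(Q(3y-1)-z)\big),&1/3\le y<2/3,\\[2pt]1,&y\ge2/3.\end{cases}$$

The restriction of $\nu_z$ to $(1/3,2/3)$ does not depend on $z$. The atoms at $0$, $1/3$ and $2/3$ each have mass at least $\alpha/4$ when $z=0$. Since $|\psi(z)-\psi(0)|\le3h$, they change by at most $3\alpha h$, $4\alpha h$ and $\alpha h$ respectively. So $\nu_z$ is a probability law. By (6) and (7),
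$$\rho_s(\nu_z)=\frac13\psi(z)^s+\frac13\Big(\frac hN\Big)^s\mathbb E(z-\zeta)_+^s=\frac16+\frac\varepsilon3\varpi(\{z\}).\tag{8}$$

The function $\varpi$ takes every value in $[-1/64,1/64]$. If $c$ is small enough, then $b\le\varepsilon/192$. Hence for every $v$ with $|v-1/6|\le b$ there is $u\in[0,1)$ such that $\rho_s(\nu_z)=v$ whenever $\{z\}=u$.

**The Priors** Let $B$ be the density of a sum of $N$ independent uniform variables on $[0,1]$. It is continuous and supported on $[0,N]$. For every polynomial $f$ of degree less than $N$,
$$\sum_{z\in u+\mathbb Z}f(z)B(z)=\int f(z)B(z)\,dz.\tag{9}$$
This identity goes back to Schoenberg (1946). To check it, note that the left side is continuous and 1-periodic in $u$. Its $j$-th Fourier coefficient is a combination of derivatives of $\widehat B$ of order less than $N$ at $j$. These vanish for $j\ne0$, where $\widehat B$ has a zero of order $N$.

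Let $\pi_v$ give weight $B(z)$ to $\nu_z$ for $z\in(u+\mathbb Z)\cap[0,N]$. By (9) with $f=1$ it is a probability, and by (8) it is supported on $\{\rho_s=v\}$.

**Indistinguishability** Write $\psi(z)=2^{-1/s}(1-x)^{1/s}$ with $x=2\varepsilon A(z)\le2h$. Let $\tilde\psi$ be the truncation of its binomial series at order $q$ in $x$. The binomial coefficients have absolute value at most 1. Thus $\tilde\psi$ is a polynomial in $z$ of degree at most $3q$, with
$$|\tilde\psi-\psi|\le2^{-q},\qquad|\tilde\psi(z)-\psi(0)|\le3h.$$

Define $\tilde\nu_z$ using $\tilde\psi$ in place of $\psi$. Then $\mathrm{TV}(\tilde\nu_z^{\otimes n},\nu_z^{\otimes n})\le n2^{-q}$. Moreover $\tilde\nu_z=(1+g_z)\nu_0$, where each $g_z(y)$ is a polynomial in $z$ of degree at most $3q$. The bounds on the three atoms give
$$\int g_z^2\,d\nu_0\le4(9+16+1)\alpha h^2\le\frac1{4n}.$$

A product of at most $q$ factors $g_z(y_i)$ has degree at most $3q^2<N$. By (9), its prior mean does not depend on $v$. Lemma 5 with $m=q+1$ shows that any two of the mixtures of the $\tilde\nu_z^{\otimes n}$ are within $2^{-q}$ in total variation. Returning to $\nu_z$ adds at most $2n2^{-q}$. ∎

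## D PROOF OF THEOREM 3

**Upper Bound** Let $\widehat F$ be the empirical distribution function of $n$ samples. At each point,
$$|\min(\widehat F,\alpha)-\min(F,\alpha)|\le2\sqrt\alpha\,\big|\widehat F^{1/2}-F^{1/2}\big|,\qquad\mathbb E\big(\widehat F^{1/2}-F^{1/2}\big)^2\le\frac1n.$$
By Minkowski's inequality, the empirical CVaR has mean squared error at most $4/(\alpha n)$. Apply Theorem 2 with $\sigma=2/\sqrt\alpha$ and $a=1$. The regret is also at most $T$.

**Lower Bound with One Context** Take the actions $(1,z/\sqrt{d-1})$ for $z\in\{\pm1\}^{d-1}$. Let $\theta^*=(1/2,\varepsilon\sqrt{d-1}\,\omega)$, with $\omega$ uniform on $\{\pm1\}^{d-1}$ and
$$\varepsilon=\min\Big\{\frac1{4(d-1)},\frac1{8\sqrt{\alpha T}}\Big\}.$$
An action has value $v=1/2+\varepsilon\langle\omega,z\rangle\in[1/4,3/4]$. Let its reward be 0 with probability $\alpha(1-v)$ and 1 otherwise, so that its CVaR is $v$.

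Flipping one coordinate of $\omega$ changes the law of the history by a Kullback–Leibler divergence of at most $32\alpha\varepsilon^2T\le1/2$. By Pinsker's inequality, each coordinate of each played action has the wrong sign with probability at least $1/4$. The regret is therefore at least
$$(d-1)\varepsilon T/2\ge c\min\{T,d\sqrt{T/\alpha}\}.$$
It remains to prove a lower bound of $c\min\{T,\sqrt{dST/\alpha}\}/\log^7T$.

**Lower Bound with Two Actions** Apply Lemma 3 with $n=\lceil T/S\rceil$ and $q=\lceil\log_2(24T^2)\rceil$. The mixtures are then within $1/(8T)$ of each other in total variation, and so are their marginals. Hence $w(\lfloor T/S\rfloor,S)\ge b$, and for every $s\in[1,2)$,
$$W_{\rho_s}(S,T)\ge\frac{Tb}2\ge\frac{cT}{\log^6T}\min\Big\{1,\Big(\frac S{\alpha T}\Big)^{s/2}\Big\}.\tag{10}$$
For $s=1$, Theorem 1 now gives the two-action claim. It also gives the remaining bound when $d\le C_0\log T$, for any fixed universal $C_0$.

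**Lower Bound in High Dimension** Let $d>C_0\log T$ with $C_0$ large, and keep $n,q,b$ as above with $s=1$. Hoeffding's inequality for random sign vectors gives $K=4T$ unit vectors $z_1,\dots,z_K\in\mathbb R^{d-2}$ with
$$|\langle z_i,z_{i'}\rangle|\le\mu:=C\sqrt{\frac{\log T}d}\le\frac12\qquad(i\ne i').$$

Context $j\le S$ consists of the actions $(1,z_i,j/S)$, $i\le K$, and is shown at most $n$ times. Draw $i^*$ uniformly from $\{1,\dots,K\}$ and set
$$\theta^*=(1/6,\ \Delta z_{i^*},\ 0),\qquad\Delta=\min\{1/2,\ b/\mu\}.$$
Actions with index $i^*$ have the constant reward $1/6+\Delta$. Every other action has a value $v$ within $b$ of $1/6$, and we draw its law independently from $\pi_v$. Every draw is a valid instance.

Compare with a null experiment in which the law of every action is drawn independently from $\pi_{1/6}$. There the history is independent of $i^*$, so the index $i^*$ is ever played with probability at most $T/K=1/4$.

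Couple the two experiments by generating the $n$ potential rewards of an action when it is first played. For an index other than $i^*$, the two sequences can be made equal except with probability $1/(8T)$. At most $T$ actions are played. So in the true experiment, with probability at least $1-1/4-1/8$, the index $i^*$ is never played.

On that event every round costs at least $\Delta/2$. The expected regret is at least
$$\frac{5T\Delta}{16}\ge\frac{c\min\{T,\sqrt{dST/\alpha}\}}{\log^7T}.\qquad∎$$

## E PROOF OF THEOREM 4

In this appendix, constants may depend on $\rho$.

**A Common Lower Bound** By continuity, some law $\nu$ on $\{0,1\}$ has $\rho(\nu)=1/2$, and it charges both points. Let $\nu'=(1-\gamma)\nu+\gamma\delta_0$ with $\gamma=c/\sqrt T$. For small $c$ we have $\rho(\nu')\in I$ and $H^2(\nu^{\otimes T},\nu'^{\otimes T})\le CT\gamma^2\le1/2$. Since $\rho(\nu)-\rho(\nu')\ge a\gamma/2$, we get $W_\rho\ge Tw(T,1)\ge c\sqrt T$ in all four cases.

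**Convex Loss** Minimize over $[0,1]$ the average loss of all $nk$ rewards. Its derivative at the common risk value is an average of independent, bounded, centered variables. By strong convexity, the minimizer has mean squared error at most $C/(nk)$. Lemma 4 gives $W_\rho\le C\sqrt T$.

**Mean-Variance and Power Spectral Measures** Set $s=2$ for mean-variance. In both examples, the plug-in estimator from $n$ samples has mean squared error at most $C/n$ and bias at most $Cn^{-s/2}$. For mean-variance the bias is $\lambda\operatorname{Var}(Y)/n$. For $\rho_s$, the function $g(u)=(1-u/\alpha)_+^s$ is Lipschitz, and its derivative is $(s-1)$-Hölder if $s>1$. At each point this gives
$$|\mathbb Eg(\widehat F)-g(F)|\le C\,\mathbb E|\widehat F-F|^s\le Cn^{-s/2}.$$

Average the estimator over the $k$ groups. By Lemma 4, for $k\le S$ and $nk\le T$,
$$nk\,w(n,k)\le C\big(\sqrt{nk}+k^{s/2}(nk)^{1-s/2}\big)\le C\big(\sqrt T+S^{s/2}T^{1-s/2}\big).$$

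For $\rho_s$, the matching lower bound is (10). For mean-variance, the uniform law on $\{0,1\}$ and the point mass at $v=1/2-\lambda/4$ both have value $v$. Their equal mixture has value $v'=v-\lambda^3/64\in I$. Thus $D_1(v,v')=0$ and $W_\rho\ge Sw(1,S)\ge cS$.

**Worst of $m$ Utilities: Upper Bound** Terms with $n<m$ contribute at most $mS$ to $W_\rho$. Let $n\ge m$, and let $v<v'$ in $I$ satisfy $D_n(v,v')\le1/(2k)$. Put $\Delta=v'-v$. Lemma 4 applied to the plug-in estimator gives $\Delta\le w(n,1)\le C/\sqrt n$.

Take $m$ disjoint blocks of $n'=\lfloor n/m\rfloor$ rewards. In block $j$, replace each reward $Y$ by a Bernoulli variable of mean $u_j(Y)$, and call their sum $Z_j$. Given $\nu$, the $Z_j$ are independent binomial variables with success probabilities $p_j=\mathbb E_\nu u_j$.

Let $\ell=\lceil n'v\rceil$ and $f(p)=\mathbb P(\mathrm{Bin}(n',p)\ge\ell)$. The function $f$ is increasing. By Stirling's formula,
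$$f'(p)=n'\,\mathbb P\big(\mathrm{Bin}(n'-1,p)=\ell-1\big)\ge c\sqrt{n'}$$
for $p\in I$ with $|p-v|\le1/\sqrt{n'}$. Since $\sqrt n\Delta\le C$, it follows that $f(v')-f(v)\ge c\sqrt n\Delta$.

Consider the statistic
$$U=\prod_{j=1}^m\big(\mathbf 1\{Z_j\ge\ell\}-f(v)\big)\in[-1,1].$$
If $\rho(\nu)=v$, then some $p_j$ equals $v$, so $\mathbb EU=0$. If $\rho(\nu)=v'$, then all $p_j\ge v'$, so $\mathbb EU\ge(c\sqrt n\Delta)^m$. Both statements pass to mixtures. For the closest pair of mixtures we obtain $(c\sqrt n\Delta)^m\le2\,\mathrm{TV}\le2/\sqrt k$. Therefore
$$w(n,k)\le Cn^{-1/2}k^{-1/(2m)},\qquad nk\,w(n,k)\le CS^{(m-1)/(2m)}\sqrt T.$$

**Worst of $m$ Utilities: Lower Bound** Let $L_i=\{z\in\mathbb R^m:\min_jz_j=i\}$ for $i=0,1$. We claim that there are finitely supported probabilities on $L_0$ and $L_1$ with the same moments of degree less than $m$.

If not, the convex hulls of the two sets of moment vectors are disjoint. Separation in finite dimension gives a nonconstant polynomial $f$ of degree less than $m$, with $f\le0$ on $L_0$ and $f\ge0$ on $L_1$. For $z\in L_0$ and $t>0$, we have $tz\in L_0$ and $tz+(1,\dots,1)\in L_1$. Letting $t\to\infty$ shows that the leading homogeneous part of $f$ vanishes on $L_0$. It then vanishes on every coordinate hyperplane, so it is divisible by $z_1\cdots z_m$. This contradicts its degree and proves the claim.

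By linear independence, there are signed measures $\mu_1,\dots,\mu_m$ on the support of $\bar\nu$, of total mass zero, with $\int u_i\,d\mu_j=\mathbf 1\{i=j\}$. For small $\delta>0$ and $z$ in the two finite supports,
$$\nu_z=\bar\nu+\delta\sum_jz_j\mu_j$$
is a law with $\rho(\nu_z)=\bar v+\delta\min_jz_j\in I$. We obtain priors on the level sets $\bar v$ and $\bar v+\delta$.

The law $\nu_z$ is affine in $z$. So Lemma 5 applies, with $\nu_*$ a support point of the first prior and $\chi\le C\delta^2$. For $n\delta^2\le c$ it gives
$$D_n(\bar v,\bar v+\delta)\le C(n\delta^2)^m.$$
Hence $w(n,k)\ge cn^{-1/2}k^{-1/(2m)}$. Taking $k=S$ and $n=\lfloor T/S\rfloor$ gives $W_\rho\ge cS^{(m-1)/(2m)}\sqrt T$.

Finally, since $m\ge2$, the first moments agree. So $D_1(\bar v,\bar v+\delta)=0$ for a constant $\delta>0$, and $W_\rho\ge cS$. ∎
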